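# The Checkpoint Problem with Rerouting, via Spanning Trees that Almost Contain Near-Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the checkpoint problem when passengers may choose their routes. We must find a multicut in an undirected graph so that every source-destination pair has a route with few cut edges.

Our main result concerns shortest paths in general. Let $0<\varepsilon\le 1/2$. Every connected undirected graph with $n$ vertices and non-negative edge lengths has a *single spanning tree* such that every two vertices are joined by a $(1+\varepsilon)$-approximate shortest path with only $(\log n)^{O(\log(1/\varepsilon))}$ edges outside the tree. The tree can be found in expected polynomial time. For $2^{-\sqrt{\log n}}\le\varepsilon\le(\log\log n)^{-2}$ the bound is optimal up to the constant in the exponent.

It follows that, with rerouting, multicuts can be rounded with asymptotic ratio $1+\varepsilon$. If a fractional multicut gives every pair a route of length at most $z$, then some integral multicut gives every pair a route with at most $(1+\varepsilon)z+(\log n)^{O(\log(1/\varepsilon))}$ checkpoints.

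Finally, we show that finding the best routes is hard. Unless $\mathrm P=\mathrm{NP}$, neither of the two route-choice variants left open by Hajiaghayi, Khandekar, Kortsarz and Mestre has an $n^{1-\delta}$ approximation for any constant $\delta>0$.

## 1 Introduction

A transit operator wants every trip to pass a ticket inspection, but does not want any passenger inspected many times. Hajiaghayi *et al.* [12] called this the *checkpoint problem* and studied it for fixed routes. Real passengers adapt. If one line is inspected at every stop and a parallel line is not, they move to the second. The operator can exploit this by inspecting almost everywhere and sparing a few lines on which the traffic will gather.

The spared lines should be vertex-disjoint, since a passenger could change lines unchecked where two of them meet. Yet every trip should be possible with a small detour and few transfers. We show that such a system of lines exists in every undirected network.

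### 1.1 Related work

In the *max checkpoint problem* (*MCP*) we seek a multicut that minimizes the largest number of cut edges on a given family of paths. Hajiaghayi *et al.* [12] gave an $O(\sqrt{n\log n/\mathsf{opt}})$ approximation for general graphs and an asymptotic 2 approximation for trees. They also proposed two variants in which a pair pays only for its best route, and asked for a non-trivial ratio for either one.

The usual way to round a fractional multicut is to partition the graph into clusters of small diameter. For total cut capacity this loses a factor of $O(\log n)$, which is tight [11]. For distances between clusters, the partition of Miller *et al.* [15] also loses a factor of $O(\log n)$ [4]. Shortcut partitions [3] achieve a constant factor in minor-free graphs.

The closest structural results concern *missing spanners*, introduced by Kogan and Parter [14]. These are subgraphs that contain all but $\beta$ edges of an approximate shortest path for every pair. For stretch $1+\varepsilon$, Elkin and Shabat [9] obtained $O(n\log\log n)$ edges with $\beta=(\varepsilon^{-1}\log\log n)^{O(\log\log n)}$. Hopsets of linear size have a hop bound of the same form [7, 13], and Abboud *et al.* [1] proved lower bounds for hopsets. Sparsity alone does not help to round a multicut, because the input may already have degree three. Our rounding needs a subgraph with no cycles.

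**Notation and problem definitions.** Graphs are undirected, have $n\ge4$ vertices, and have non-negative edge lengths. Logarithms are in base 2, and $0<\varepsilon\le1/2$. For lengths $x$, we write $x(p)$ for the length of a path and $d_x$ for the distance. Given pairs $(s_i,t_i)$, a *multicut* is an edge set $Sol$ whose removal separates every pair. A *fractional multicut* is a length function $x$ with $d_x(s_i,t_i)\ge1$ for all $i$. Let $\mathsf{cp}(p)=|p\cap Sol|$.

**Definition 1** ([12]). *In the shortest distance checkpoint problem (SDCP) we seek a multicut minimizing $\max_i\min_p\mathsf{cp}(p)$, where $p$ ranges over all $s_i$-$t_i$ paths. In the listed route checkpoint problem (LRCP), $p$ ranges over a given list $\mathcal P_i$ of $s_i$-$t_i$ paths.*

**Definition 2.** *An $(\varepsilon,\beta)$-backbone of a connected graph with lengths $x$ is a spanning tree $T$ such that every two vertices $u,v$ are joined by a path $p$ with $x(p)\le(1+\varepsilon)d_x(u,v)$ and at most $\beta$ edges outside $T$.*

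We call a quantity *moderate* if it is at most
$$(1/\varepsilon)^{c\log\log n}=(\log n)^{c\log(1/\varepsilon)}$$
for an absolute constant $c$. Both $\log n$ and $1/\varepsilon$ are moderate, and so is a product of a constant number of moderate quantities. For fixed $\varepsilon$, moderate means polylogarithmic.

**Our results.** Our main result (Theorem 4.1) is that every connected graph has an $(\varepsilon,\beta)$-backbone with moderate $\beta$. Compared with [9], the number of edges falls to $n-1$, and $\beta$ becomes polylogarithmic for fixed $\varepsilon$. We have not optimized the constant in the exponent. One consequence is a hopset with stretch $1+\varepsilon$ and moderate hop bound whose edges form a matching (Corollary 5.3).

We then round any fractional multicut so that every pair has a route whose checkpoint value is at most $1+\varepsilon$ times its fractional distance, plus a moderate term (Theorem 5.2). The routes may change, so this is not an approximation for *MCP* itself. The rounding also does not tell us which fractional multicut to use. Indeed, *SDCP* and *LRCP* are NP-hard to approximate within $n^{1-\delta}$ (Theorem 6.1), which answers the question of [12].

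Finally, we adapt the graphs of [1] to show that the moderate terms in Theorems 4.1 and 5.2 are optimal, up to the constant $c$, when $2^{-\sqrt{\log n}}\le\varepsilon\le(\log\log n)^{-2}$ (Theorem 7.2).

To prove the main theorem, we give each shortest path a random rank and keep it wherever the nearby traffic is low for that rank. Few kept paths come close to any one vertex, so they can be made disjoint at little cost. A passenger whose path was not kept moves to a nearby path of higher rank. Jumping from the first to the last dense point of a path, over $O(\log\log n)$ scales, is an idea from near-additive spanners [8, 18]. Here the new path may itself be congested, so jumps are nested. We arrange that every jump either has a negligible detour or needs no further jump inside it.

## 2 Sparse families and connectors

In Sections 2 and 3, $G$ is connected and simple, all edges have length 1, and $n$ exceeds a suitable constant. Let $L=\lceil\log n\rceil+1$. We write $|W|$ for the length of a walk $W$, and $B(U,r)$ for the set of vertices within distance $r$ of a vertex or vertex set $U$.

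Break ties among shortest paths by a small perturbation of the lengths, and call the chosen paths *geodesics*. A subpath of a geodesic is a geodesic. Hence two geodesics that meet do so in one subpath, a fact also exploited in [6].

A *scale* is a power of two in $[1,n]$, so there are at most $L$ scales. A *piece* is a geodesic labeled with a scale $r$ and having at most $r$ edges. A family of pieces is *$t$-sparse* if, for every scale $r$ and vertex $v$, at most $t$ pieces of scale $r$ meet $B(v,r)$. The union of a $t$-sparse family and a $t'$-sparse family is $(t+t')$-sparse.

The *complexity* of a walk with respect to a family is the least number of parts into which it can be split, each part being a single edge or a subpath of a piece. A *line system* is an edge set forming vertex-disjoint paths, which we call lines.

**Lemma 2.1.** *Given a $t$-sparse family with $t\ge1$, we can find a line system $F$ such that every walk of complexity $k$ has at most $2tLk$ edges outside $F$.*

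*Proof.* Order the pieces by decreasing scale, breaking ties arbitrarily. The *owner* of a vertex is the first piece containing it, if there is one. Put an edge in $F$ if its ends have the same owner. Such an edge lies on that owner, since shortest paths are induced. Thus $F$ is a line system.

Let $z$ be a piece of scale $r$ and let $v\in z$. An earlier piece that meets $z$ has some scale $r'\ge r$ and meets $B(v,r')$. So there are at most $tL$ such pieces. Each meets $z$ in a subpath, and so contains exactly one end of at most two edges of $z$. The ends of any other edge of $z$ lie on the same earlier pieces, and therefore have the same owner. Hence at most $2tL$ edges of $z$ are outside $F$. □

We can now build sparse families for different purposes and merge them at the end. The first family takes every vertex to a given set, with no control over which vertex of the set is reached.

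**Lemma 2.2.** *For every non-empty $X\subseteq V$ we can find an $L^{O(1)}$-sparse family and, for every vertex $u$, a walk from $u$ to $X$ of complexity $L^{O(1)}$ and length at most $(1+\frac1{3L})\,d(u,X)$.*

We call this walk the *connector* of $u$ to $X$, and its last vertex the *root* of $u$ in $X$.

*Proof.* Let $N=48L^2$ and $f(v)=d(v,X)$. To *slice* a directed geodesic, number its edges from the far end, starting with 1. Edges $1,\dots,N$ remain single edges. For each scale $r$, divide the edges with numbers in $(Nr,2Nr]$ into at most $N$ pieces of scale $r$. Scale $r$ occurs only if the geodesic is longer than $Nr$.

The following procedure handles a set $S$ of sources. Pieces of different walks are counted separately.

**Algorithm** FUNNEL($S$)

1. $S'\leftarrow\emptyset$
2. for each $s\in S$, let $W_s$ be the sliced geodesic from $s$ to a nearest vertex of $X$
3. **for** each scale $r$, in decreasing order, **do**
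4. &emsp;**while** some ball $B(v,r)$ meets more than $2NL$ pieces of scale $r$ **do**
5. &emsp;&emsp;add $v$ to $S'$
6. &emsp;&emsp;**for** each $W_s$ containing one of these pieces **do**
7. &emsp;&emsp;&emsp;let $y$ be the start of its first such piece
8. &emsp;&emsp;&emsp;replace the part of $W_s$ after $y$ by the sliced geodesic from $y$ to $v$
9. **return** $S'$

The geodesic in Line 8 has length at most $2r$, so its pieces have scale less than $r$. Consequently, at all times, scales do not increase along a walk, each scale occurs at most $N$ times in it, and it ends with at most $N$ single edges.

When the phase for scale $r$ begins, there are at most $N|S|$ pieces of that scale. Each iteration of Line 4 destroys more than $2NL$ of them and creates none. Summing over the phases gives $|S'|\le|S|/2$. Later phases do not affect pieces of scale $r$, so the final pieces form a $2NL$-sparse family.

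The final $W_s$ is a prefix of its original geodesic followed by prefixes of added geodesics. These were added in distinct phases, since a second replacement in one phase erases the first. Phase $r$ changes $W_s$ only if $r<f(s)/N$, and it contributes length at most $2r$. So the added prefixes have total length at most $4f(s)/N$. The function $f$ drops by one along each edge of the original geodesic and rises by at most one along any other edge. Hence the last vertex $s'\in X\cup S'$ of $W_s$ satisfies
$$|W_s|+f(s')\le(1+8/N)f(s).\tag{1}$$

Start with $S_0=V$ and put $S_{h+1}=\text{FUNNEL}(S_h)$. Then $S_L=\emptyset$. From $u$, follow the walks of successive rounds until one ends in $X$. By (1) and induction, the total length is at most $(1+8/N)^Lf(u)\le(1+\frac1{3L})f(u)$. The complexity is at most $L(NL+N)$, and the pieces of all rounds form a $2NL^2$-sparse family. □

Next we join arbitrary pairs with a logarithmic detour. We use ball growing and random sets of all densities, as in Bourgain's embedding [2].

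**Lemma 2.3.** *With high probability we can find an $L^{O(1)}$-sparse family such that every two vertices $u,v$ are joined by a walk of complexity $L^{O(1)}$ and length at most $6L\,d(u,v)$.*

*Proof.* For each $j=1,\dots,L$, draw $64L$ sets, each containing every vertex independently with probability $2^{-j}$. Apply Lemma 2.2 to each non-empty set and take the union of the families.

Fix $u\ne v$ and let $d=d(u,v)$. Since $2^L>n$, there is $R\in\{0,3d,\dots,3(L-1)d\}$ with
$$b:=|B(u,R+3d)|\le2|B(u,R)|.$$
Choose $j$ with $2b\le2^j<4b$. A set $X$ drawn at this rate has exactly one vertex in the larger ball, and has it in the smaller ball, with probability at least $\frac b2\,2^{-j}(1-b2^{-j})\ge\frac1{16}$. So one of the sets has this property, except with probability $n^{-4}$.

The connectors of $u$ and $v$ to this set have length at most $(1+\frac1{3L})(R+d)\le R+2d$. Both roots therefore lie in $B(u,R+3d)$, and they coincide. The two connectors form the required walk. □

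## 3 Lines in unweighted graphs

Let $D$ be a power of two, and let $\Pi$ be a set of geodesics with lengths in $(D/2,D]$, each directed arbitrarily. We construct a sparse family that serves at least half of $\Pi$.

**Parameters.** Let $K$ be the least integer with $(6/5)^K>3L$, so $K=O(\log\log n)$. Let $\sigma$ be the least power of two with $\sigma\ge1000/\varepsilon$. Put
$$q=\sigma^2,\qquad A=q^{4K},\qquad r=D/A,\qquad \ell_i=D/q^i\quad(0\le i\le2K).$$
The number $A$ is moderate. If $D<A$, the paths of $\Pi$ already have moderate complexity, so assume $D\ge A$.

Cut each path of $\Pi$ into at most $A$ *atoms* of $r$ edges, the last one possibly shorter. Let $\nu(U)$ be the number of atoms, over all paths, whose first vertex lies in $U$. Then $\nu(V)\le A|\Pi|$ and $\nu(V)<n^3$.

A *segment* is a subpath, possibly a single vertex, of a specified path of $\Pi$. It is an *$i$-segment* if it has at most $\ell_i$ edges. For an $i$-segment $Q$ and a vertex $v$ on it, define
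$$M_i(Q)=\lfloor\log\nu(B(Q,2\ell_i))\rfloor,\qquad h(v)=\lfloor\log\nu(B(v,4r))\rfloor .$$
These satisfy $0\le h(v)\le M_i(Q)<3L$. The value $M_i(Q)$ cannot increase when we shorten $Q$ or increase $i$.

**Classes of segments.** A *request* is a tuple $(Q,i,\rho,j)$ such that

- $i<2K$ and $Q$ is an $i$-segment;
- $\rho\in\{4r,\,3\ell_{i+1}\}$;
- $j\ge0$ is an integer, and both ends $a$ of $Q$ satisfy $\nu(B(a,\rho))\ge2^j$.

For each $\rho$ and $j$ that occur, choose a maximal set $X_{\rho,j}$ of vertices whose balls of radius $\rho$ are pairwise disjoint and have $\nu$-value at least $2^j$. Apply Lemma 2.2 to it. By maximality, each end of a request is within $2\rho$ of $X_{\rho,j}$, so its connector has length at most $4\rho$.

The *type* of a request is $(i,\rho,j,M,g)$, where $M=M_i(Q)$ and $g=\max_{v\in Q}h(v)$. There are at most $\tau=4K(3L)^3$ types. The *class* of a request consists of its type and the ordered pair of roots of its ends in $X_{\rho,j}$. The *weight* of this class is $2^{2j-M}$.

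**Lemma 3.1.** *The total weight of the classes is at most $2\tau\,\nu(V)$.*

*Proof.* Fix a type. There are at most $\nu(V)/2^j$ choices for the first root $y$. Fix $y$, and fix the segment $Q$ of one request with this type and first root.

The second root $y'$ of any such request has $d(y,y')\le\ell_i+8\rho$. Also $y$ is within $4\rho$ of $Q$, and $13\rho\le39\ell_{i+1}\le\ell_i$. Thus $B(y',\rho)\subseteq B(Q,2\ell_i)$. The balls $B(y',\rho)$ are disjoint, so there are fewer than $2^{M+1-j}$ choices for $y'$. The classes of this type therefore weigh at most $2\nu(V)$ in total. □

A path *belongs* to a class if one of its segments has a request in that class. Let $\theta=1/(4\tau A)$. While some class has a positive number of remaining paths that is less than $\theta$ times its weight, discard all those paths. We do not update $\nu$, the roots or the classes. Each class causes at most one such step, so by Lemma 3.1 at least half of $\Pi$ *survives*.

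**Ranks.** Let $\lambda=\lceil\log(10L/\theta)\rceil$. Give each surviving path $P$ an independent integer rank with
$$\Pr[\mathrm{rank}(P)\ge\lambda+k]=2^{-k}\qquad(k=0,1,2,\dots).$$
*Keep* an atom of $P$, as a piece of scale $r$, if it contains a vertex $v$ with $h(v)\le\mathrm{rank}(P)$. Call a segment of $P$ *free* if all its vertices satisfy this inequality. A free segment has complexity at most $A$.

**Lemma 3.2.** *With probability at least $1-n^{-2}$, both of the following hold.*

*(a) The kept atoms form a $t$-sparse family with moderate $t$.*

*(b) For every request $(Q,i,\rho,j)$ on a surviving path, there is a request $(Q',i,\rho,j)$ of the same class on a surviving path of rank at least $2j-M_i(Q)$.*

*Proof.* (a) Suppose that $k\ge1$ atoms meet $B(v,r)$. They all lie in $B(v,2r)$, so every vertex $u$ on them has $h(u)\ge\lfloor\log k\rfloor$. One of them is kept only if its path has rank at least $\lfloor\log k\rfloor$, which has probability at most $2^{\lambda+1}/k$. By the Chernoff bound, at most $2^{\lambda+2}$ of these paths have such a rank, except with probability $\exp(-2^{\lambda+1}/3)\le n^{-6}$. A union bound over $v$ gives $t=2^{\lambda+2}A$.

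(b) A class containing a surviving path contains at least $\theta2^{2j-M}$ of them. If $2j-M\le\lambda$, any of them will do. Otherwise each has sufficient rank with probability $2^{\lambda-(2j-M)}$, and all fail with probability at most $\exp(-\theta2^\lambda)\le e^{-10L}$. There are at most $\tau n^2$ classes. □

Assume from now on that (a) and (b) hold. To *swap* a request $(Q,i,\rho,j)$, take $Q'$ from (b) and replace $Q$ by the following walk. Go from the start of $Q$ to the start of $Q'$ through their common root, follow $Q'$, and go to the end of $Q$ through the other common root. The four connectors have total length at most $16\rho$. Since $Q'$ is a shortest path, $|Q'|\le|Q|+16\rho$. Hence
$$\text{a swap adds at most }32\rho\text{ to the length.}\tag{2}$$

**Routing.** The next procedure turns an $i$-segment $Q$ of a surviving path $P$ into a walk with the same ends. The *gap* of a call is the integer $M_i(Q)-\mathrm{rank}(P)$. To *descend* on a segment means to divide its edges among as few $(i+1)$-segments as possible, and to replace each of them, $J$, by ROUTE$(J,i+1)$.

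**Algorithm** ROUTE($Q,i$)

1. $M\leftarrow M_i(Q)$ and $\gamma\leftarrow M-\mathrm{rank}(P)$
2. **if** $\gamma\le0$ **then return** $Q$
3. **if** $i=2K$ **then return** the walk of Lemma 2.3 between the ends of $Q$
4. $j_1\leftarrow\lceil M-\gamma/3\rceil$; call $v$ a *peak* if $h(v)\ge j_1$
5. $j_2\leftarrow\lceil M-\gamma/6\rceil$; call $v$ *heavy* if $\nu(B(v,3\ell_{i+1}))\ge2^{j_2}$
6. let $Q_0$ run from the first to the last peak of $Q$ (empty if there is none)
7. **if** $Q_0$ is not empty **then** swap $(Q_0,i,4r,j_1)$ and descend on the new segment
8. **for** each of the at most two components $R$ of $Q-V(Q_0)$ **do**
9. &emsp;let $R_0$ run from the first to the last heavy vertex of $R$ (empty if there is none)
10. &emsp;descend on the at most two segments formed by the edges of $R$ outside $R_0$
11. &emsp;**if** $|R_0|\ge\sigma\ell_{i+1}$ **then** swap $(R_0,i,3\ell_{i+1},j_2)$
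12. &emsp;**else** descend on $R_0$
13. **return** the resulting walk

The at most two edges joining $Q_0$ to the components $R$ stay in the walk. Since ranks are non-negative, $\gamma\le M$ and so $j_1,j_2\ge0$. Thus Lines 7 and 11 use valid requests.

**Lemma 3.3.** *The segment returned in Line 2 and the new segments obtained in Line 11 are free. Lines 7 and 10 together make at most $5q$ recursive calls, each with gap at most $5\gamma/6$. Line 12 makes at most $2\sigma$ calls in total, each with gap at most $\gamma$.*

*Proof.* In Line 2, every vertex of $Q$ has $h(v)\le M\le\mathrm{rank}(P)$.

In Line 11, $R_0$ has no peak, so its largest $h$-value is less than $M-\gamma/3$. The new segment has the same type, and hence the same largest $h$-value. Its path has rank at least $2j_2-M_i(R_0)\ge M-\gamma/3$. So it is free.

In Line 7, the new segment has $M_i$-value $M_i(Q_0)\le M$. Its path has rank at least $2j_1-M\ge M-2\gamma/3$. So the calls on it have gap at most $2\gamma/3$.

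In Line 10, every $(i+1)$-segment $J$ contains an edge, and therefore a vertex $v$ that is not heavy. As $B(J,2\ell_{i+1})\subseteq B(v,3\ell_{i+1})$, we get $M_{i+1}(J)\le j_2-1<M-\gamma/6$. So the gap is less than $5\gamma/6$.

These two lines descend on at most five segments, each of length at most $q\ell_{i+1}$. Line 12 descends on at most two segments of $Q$, each shorter than $\sigma\ell_{i+1}$, and there the gap cannot increase. □

**Lemma 3.4.** *For every surviving path $P$, the walk $W=\text{ROUTE}(P,0)$ has length at most $(1+\varepsilon)|P|$. It has moderate complexity with respect to the kept atoms and the families from Lemmas 2.2 and 2.3.*

*Proof.* Each call makes at most $7q$ further calls. So there are at most $(7q)^{2K}$ calls with $i<2K$, and at most that many with $i=2K$. Each call directly contributes a constant number of single edges, connectors, free segments and walks from Lemma 2.3. Hence the complexity is moderate.

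Length is added only in Lines 7, 11 and 3.

By (2), all executions of Line 7 add at most
$$128r(7q)^{2K}=128(7/q)^{2K}D\le\varepsilon D/100.$$

An execution of Line 11 adds at most $96\ell_{i+1}\le(\varepsilon/10)|R_0|$. The walk that replaces $R_0$ has length at least $|R_0|$ and is never changed again. These walks are disjoint portions of $W$, so Line 11 adds at most $(\varepsilon/10)|W|$ in total.

A call that executes the return in Line 3 has positive gap. The initial gap is less than $3L<(6/5)^K$. By Lemma 3.3, fewer than $K$ of the $2K$ recursive steps leading to this call come from Lines 7 and 10. So there are at most $2^{2K}(5q)^K(2\sigma)^K$ such calls. Their segments have total length at most
$$2^{2K}(5q)^K(2\sigma)^K\,D/q^{2K}=(40/\sigma)^KD\le(\varepsilon/25)^KD.$$
Line 3 multiplies this length by at most $6L<2(6/5)^K$, and so adds at most $\varepsilon D/100$.

Since $D<2|P|$, we obtain $|W|\le(1+\varepsilon/25)|P|+(\varepsilon/10)|W|$, which gives the claim. □

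**Theorem 3.5.** *Every connected unweighted graph has a line system such that every two vertices $u,v$ are joined by a path of length at most $(1+\varepsilon)d(u,v)$ with a moderate number of edges outside the lines. It can be found in expected polynomial time.*

*Proof.* For each of the $O(L)$ values of $D$, let $\Pi$ consist of all geodesics with lengths in $(D/2,D]$. Carry out the construction above, remove the surviving paths from $\Pi$, and repeat. Each repetition removes at least half of $\Pi$, so $2L$ repetitions suffice.

The union of all the families is $t$-sparse with moderate $t$. By Lemma 3.4, every pair has a walk of the required length and of moderate complexity. Apply Lemma 2.1, and shorten each walk to a path.

There are polynomially many requests, so every step takes polynomial time. The construction succeeds with high probability. We can test the outcome by dynamic programming over the number of edges outside the lines, and start again if the test fails. □

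## 4 Backbones in weighted graphs

Polynomially bounded integer lengths can be handled by subdividing the edges. For arbitrary lengths we work in stages. Only two stages will matter for any one pair.

**Theorem 4.1.** *Every connected undirected graph with non-negative lengths has an $(\varepsilon,\beta)$-backbone with $\beta=(\log n)^{O(\log(1/\varepsilon))}$. For rational lengths it can be found in expected polynomial time.*

*Proof.* It suffices to obtain stretch $(1+\varepsilon)^6$ for $\varepsilon\le1/10$, and then rescale $\varepsilon$. Put a spanning forest of the zero-length edges in the tree and contract it. Scale the remaining lengths to be at least $n^2$.

Let $\beta_0$ be the bound of Theorem 3.5 for graphs with $O(n^7)$ vertices, and let $\Theta=2(\beta_0+1)/\varepsilon$. Both are moderate. If $\Theta>n$ then any spanning tree works, so assume $\Theta\le n$.

We build forests $\emptyset=F_0\subseteq F_1\subseteq\cdots$. The *size* of a component is the total length of its edges. Every component of $F_k$ will have size at most $n^k$. The *cost* of a path in $G/F_k$ is the total length of its edges plus the total size of the components it visits, including its ends. Such a path lifts to a path in $G$, no longer than its cost, between any vertices of its end components. The lift adds only edges of $F_k$.

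In stage $k$, take $G/F_k$ and delete all loops and all edges longer than $n^{k+4}$. Among parallel edges keep a shortest one. Add to each edge half the sizes of its two ends, and round its length up to a multiple of $n^{k-1}$. Subdivide it into edges of length $n^{k-1}$. The result has $O(n^7)$ vertices, and we apply Theorem 3.5 to each of its components.

An edge of $G/F_k$ is a line edge if all its parts are. For paths with given ends, the modified length before rounding differs from the cost by a fixed non-negative amount, namely half the sizes of the ends. Rounding adds at most $n^k$ to a path. This gives:

> $(*)$ If two vertices of $G/F_k$ are joined by a path of cost $c\le n^{k+4}$, then they are joined by a path of cost at most $(1+\varepsilon)(c+n^k)$ with at most $\beta_0$ edges outside the lines.

Such a path consists of at most $\beta_0+1$ *runs* along lines, joined by single edges.

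Scan each line from one end and divide its vertices greedily into maximal subpaths of cost at most $n^{k+1}$, called *blocks*. Add the edges inside blocks to $F_k$ to obtain $F_{k+1}$. Stop after a stage in which $n^k$ exceeds the diameter, and extend the last forest to a spanning tree $T$. The number of stages is polynomial in the input size.

Fix distinct $u,v$ at distance $d$, and choose $k\ge1$ with $\Theta n^k\le d<\Theta n^{k+1}$. Then $2(\beta_0+1)n^k\le\varepsilon d$. All costs below are at most $2d\le n^{k+3}$, so $(*)$ applies in stages $k-1$ and $k$.

A shortest $u$-$v$ path gives a path in $G/F_{k-1}$ of cost at most $d+n\cdot n^{k-1}\le(1+\varepsilon)d$. By $(*)$, there is one of cost at most $(1+\varepsilon)^3d$ with at most $\beta_0+1$ runs. A run contains entirely all but at most two of the blocks it meets. So contracting the blocks adds at most $2(\beta_0+1)n^k$ to the cost, and yields a path in $G/F_k$ of cost at most $(1+\varepsilon)^4d$. Applying $(*)$ again gives a path $p$ in $G/F_k$ of cost at most $(1+\varepsilon)^6d$ with at most $\beta_0+1$ runs.

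Suppose that a run of $p$ has cost $c$ and contains $m\ge1$ edges between blocks. Each of its $m-1$ inner blocks, together with the next edge and vertex in scanning order, has cost more than $n^{k+1}$. This counts each vertex at most twice, so $m\le1+2c/n^{k+1}$. Summing over the runs, $p$ has at most $2\beta_0+1+4\Theta$ edges outside $F_{k+1}$. Its lift is the required path. □

## 5 Rounding with rerouting

We use the heavy path decomposition [16]. It partitions the vertices of a tree into paths so that every path of the tree meets at most $2\log n+1$ of them. A path with at most $\beta$ edges outside the tree therefore consists of at most
$$\beta'=(\beta+1)(2\log n+1)$$
runs along heavy paths, joined by single edges.

**Lemma 5.1.** *Given a fractional multicut $x$ and a spanning tree $T$, we can find a multicut such that, for every $\beta$, every path $p$ with at most $\beta$ edges outside $T$ has $\mathsf{cp}(p)\le x(p)+2\beta'$.*

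*Proof.* Divide the vertices of each heavy path greedily into maximal subpaths of $x$-length less than 1. Let $Sol$ contain every edge of $G$ that is not on one of these subpaths. Two vertices in one component of $G-Sol$ are at $x$-distance less than 1, so $Sol$ is a multicut.

A subpath together with the next edge of its heavy path has $x$-length at least 1. Thus a run of $x$-length $\ell$ contains at most $\ell+1$ edges of $Sol$. Sum over the runs of $p$ and add the edges between them. □

We also allow travel times $w_e\ge0$, so that passengers pay for detours as well as for inspections. Taking $w=0$ gives the objective of *SDCP*.

**Theorem 5.2.** *Given a fractional multicut $x$ and travel times $w$ in an undirected graph, we can find in expected polynomial time a multicut such that, for all connected $u,v$,*
$$\min_p\big(w(p)+\mathsf{cp}(p)\big)\le(1+\varepsilon)\min_p\big(w(p)+x(p)\big)+(\log n)^{O(\log(1/\varepsilon))},$$
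*where both minima are over all $u$-$v$ paths.*

*Proof.* In each component, apply Theorem 4.1 to the lengths $w+x$. Then apply Lemma 5.1 to $x$ and the resulting tree. □

In particular, suppose that we are given an instance of *MCP* with optimum $\mathsf{opt}$. The linear relaxation of [12] yields a fractional multicut in which every given path has length at most $\mathsf{opt}$. So for fixed $\varepsilon$ we can offer every pair a route with at most $(1+\varepsilon)\,\mathsf{opt}+\mathrm{polylog}(n)$ checkpoints.

Backbones also give hopsets, through a standard way of shortcutting a path (see [17]).

**Corollary 5.3.** *To every undirected graph with non-negative lengths we can add a matching of new edges, without decreasing any distance, so that every connected pair has a $(1+\varepsilon)$-approximate shortest path with a moderate number of edges.*

*Proof.* On each heavy path of a backbone, join the two ends by an edge as long as the path. Split the other vertices into two halves and recurse. Each vertex receives at most one new edge. A vertex reaches either end of an enclosing interval of the recursion, without changing direction, using at most three edges per level. So every run can be replaced by $O(\log n)$ edges of the same total length. □

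## 6 Hardness

**Reduction for *SDCP*.** We chain copies of the classical reduction for paths with forbidden pairs [10]. Let $\phi$ be a 3-CNF formula with $m$ clauses. One copy has vertices $u_0,\dots,u_m$. For each literal of clause $j$ it has a *middle* vertex, labeled with that literal and adjacent to $u_{j-1}$ and $u_j$. Any two middle vertices of the copy with complementary labels form a source-destination pair.

Join $D$ copies in series. Attach a new vertex $s$ to the first vertex of the chain, and pair $s$ with the last vertex $t$.

**Reduction for *LRCP*.** For each variable $y$, take vertices $v_0,\dots,v_D$. For $j=1,\dots,D$, add two middle vertices labeled $y$ and $\bar y$, both adjacent to $v_{j-1}$ and $v_j$. They form a pair, whose only listed route is the two-edge path through $v_j$. The *track* of a literal is the $v_0$-$v_D$ path through its middle vertices.

For each clause, add a new source and a new destination. Join them to the first and last vertices, respectively, of the tracks of its literals. List the routes along these tracks.

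**Theorem 6.1.** *For every constant $\delta>0$, it is NP-hard to distinguish optimum $1$ from optimum at least $n^{1-\delta}$, both for SDCP and for LRCP.*

*Proof.* Suppose that $\phi$ is satisfiable, and fix a satisfying assignment. Cut all edges at middle vertices with false labels. Also cut the edge at $s$ in the first reduction, and all edges at clause sources in the second. Every pair now contains an isolated vertex, so this is a multicut.

In the first reduction, the other vertices form one component, to which every isolated vertex is adjacent in $G$. Every pair has one vertex in that component. In the second reduction, the route of a middle pair has one cut edge, and so does the route of a clause along a true literal. In both cases the optimum is 1.

Now suppose that $\phi$ is unsatisfiable, and take any multicut. In the first reduction, an $s$-$t$ path selects a literal from every clause in each copy. Two of these are complementary, so the path has a cut edge inside that copy. The value is at least $D$.

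In the second reduction, the routes of the middle pairs of a variable are edge-disjoint and each contains a cut edge. So one of the two tracks has at least $D/2$ cut edges. Make its literal false. Some clause then has only false literals, and the value is at least $D/2$.

In both cases $n=O(Dm)$. Taking $D=m^{\lceil2/\delta\rceil}$ completes the proof. □

## 7 A lower bound for backbones and rounding

We adapt the recursive graphs of Abboud *et al.* [1].

**Construction.** Fix an integer $\ell\ge16$ and let $c_k=(2\ell-1)^{k-1}$. The graph $H_k$ has equally many *inputs* and *outputs*. Some input-output pairs are *critical*, and each of them has a *critical path*. We start with $H_1=K_{\ell,\ell}$. Its edges are called *core* edges, and each is a critical path.

Suppose that the inputs of $H_k$ are numbered $1,\dots,m$, and likewise its outputs. Let $\Gamma=\mathbb Z_{\ell m^2+1}^4$, and put
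$$\varphi(a)=(a,a^2,0,0),\qquad \psi(b)=(0,0,b,b^2).$$
The graph $H_{k+1}$ has layers $0,\dots,2\ell$. Each inner layer contains one copy of $H_k$ for every $g\in\Gamma$. Layers $0$ and $2\ell$ contain a single vertex for every $g$, which plays the role of all inputs and outputs of such a copy. These two layers are the inputs and outputs of $H_{k+1}$.

A *link* is a new path with $c_{k+1}$ edges. For all $j<2\ell$, $g\in\Gamma$ and $1\le a,b\le m$:

- if $j$ is even, link input $a$ at $(j,g)$ to input $a$ at $(j+1,g+\varphi(a))$;
- if $j$ is odd, link output $b$ at $(j,g)$ to output $b$ at $(j+1,g+\psi(b))$.

For every $g$ and every critical pair $(a,b)$ of $H_k$, the pair $(g,\,g+\ell\varphi(a)+\ell\psi(b))$ is critical. Its critical path uses links labeled $a$ and $b$ alternately, and crosses each copy along the critical path of $(a,b)$.

By induction, every core edge of $H_k$ lies on exactly one critical path. Every critical path has $c_k$ core edges and $\Lambda_k=2\ell(k-1)c_k$ link edges.

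Let $n_k$ be the number of vertices of $H_k$. Since $2\ell$, $m$ and $c_k$ are at most $n_k$, we have $|\Gamma|\le n_k^{12}$ and $n_{k+1}\le|\Gamma|\,n_k^5$. Hence $n_k\le(2\ell)^{17^{k-1}}$.

**Lemma 7.1.** *Suppose that $Sol$ contains all link edges of $H_k$, and that the core edges outside $Sol$ form a matching. Then every critical path minimizes $\mathsf{cp}$ among the paths of $H_k$ with the same ends.*

*Proof.* In $H_1$, any other path has two adjacent edges, and at least one of them is cut.

For the inductive step, let $p$ be a critical path of $H_{k+1}$, and let $p'$ have the same ends. Every input-output path uses a forward link between each two consecutive layers, and crosses a copy in each inner layer between an input and an output. By induction on $k$, these portions contain at least $\Lambda_{k+1}$ link edges. If $p'$ also uses a link from some layer back to the previous one, then $\mathsf{cp}(p')\ge\Lambda_{k+1}+c_{k+1}\ge\mathsf{cp}(p)$.

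Otherwise $p'$ uses exactly $2\ell$ links between layers, with labels $a_1,b_1,\dots,a_\ell,b_\ell$. Comparing its ends with those of $p$ gives $\sum a_i=\ell a$ and $\sum a_i^2=\ell a^2$. These hold over the integers, since all sums are below the modulus. So $\sum(a_i-a)^2=0$ and every $a_i$ equals $a$. Likewise every $b_i$ equals $b$. Thus $p'$ uses the same links between layers as $p$, and we apply the induction hypothesis in each copy. □

**Theorem 7.2.** *Let $n$ be sufficiently large and $2^{-\sqrt{\log n}}\le\varepsilon\le(\log\log n)^{-2}$.*

*(a) There is an instance with at most $n$ vertices, and a fractional multicut $x$ with $z=\max_i d_x(s_i,t_i)$, whose SDCP optimum is at least $(1+\varepsilon)z+(\log n)^{\Omega(\log(1/\varepsilon))}$.*

*(b) There is a connected graph with at most $n$ vertices in which every $(\varepsilon,\beta)$-backbone has $\beta\ge(\log n)^{\Omega(\log(1/\varepsilon))}$.*

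*Proof.* Let $k=\lfloor(\log\log n)/10\rfloor$ and $\ell=\lfloor1/(8k\varepsilon)\rfloor$. Then $\ell\ge\varepsilon^{-1/2}$, $\log(2\ell)\le\sqrt{\log n}$ and $17^k\le\sqrt{\log n}$. So $n_k\le n$ and $c_k=(1/\varepsilon)^{\Omega(\log\log n)}$.

In $H_k$, take as source-destination pairs the critical pairs, the ends of every link edge, and any two vertices on the same side of a copy of $H_1$. Let $x$ be $1$ on link edges and $1/2$ on core edges. No pair is joined by a core edge, so $x$ is a fractional multicut. Also
$$z\le\Lambda_k+c_k/2\le2\ell kc_k,$$
so $\varepsilon z\le c_k/4$.

Every multicut satisfies the assumptions of Lemma 7.1. In particular, it cuts at least a $1-1/\ell$ fraction of the core edges. By averaging, some critical path has
$$\mathsf{cp}(p)\ge\Lambda_k+(1-1/\ell)c_k\ge(1+\varepsilon)z+c_k/8.$$
By Lemma 7.1, its pair has no better route. This proves (a).

If every component of $H_k$ has an $(\varepsilon,\beta)$-backbone for the lengths $x$, then Lemma 5.1 gives a solution of value $(1+\varepsilon)z+O((\beta+1)\log n)$. Hence $\beta+1=\Omega(c_k/\log n)$. As $c_k=(\log n)^{\omega(1)}$, this proves (b). □

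## 8 Discussion and open problems

Our lower bound requires $\varepsilon\le(\log\log n)^{-2}$. Is the exponent $\Theta(\log(1/\varepsilon))$ also correct for small constant $\varepsilon$? For planar graphs, which are natural in the transit setting, a much smaller bound may be possible.

The construction examines all shortest paths and is far from linear time. A fast construction would be useful, since a backbone describes a near-shortest path by a short list of edges outside one fixed tree. It might also help the distributed algorithms that motivate low-distortion clustering [4, 5].

Finally, Theorem 5.2 controls the sum of travel time and inspections. We do not know whether one tree can control the two separately, giving for every path a substitute that is within $1+\varepsilon$ in both lengths and has few edges outside the tree.
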